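# Packing and Covering Programs without Short Odd Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**: Let $z$ and $Z$ be the optima of the unweighted integer packing and covering programs of a 0–1 matrix. They are equal when the matrix has no odd cycle submatrix. We ask what remains true when only the odd cycles shorter than $g$ are excluded. For odd $g\ge7$ we show that $Z$ is at most $z^{1+2/(g-5)}$ times a factor polylogarithmic in $z$, and the excess in the exponent has the right order in $g$. For $0<\delta\le1$ we show that $g\ge C(\delta^{-1}\log 2z)^3$ forces $Z\le(1+\delta)z$, while $g$ of order $\delta^{-1}\log z$ is necessary. Neither bound depends on the size of the matrix.

## Introduction

A min–max theorem usually comes with a list of obstructions. For König's theorem and its extension to hypergraphs, the obstructions are odd cycles. A long odd cycle, however, is only a mild counterexample: its matching and covering numbers are large and differ by one. This suggests that a substantial gap between two dual integer programs might always be witnessed by a short odd cycle. In this article we prove that this is so for unweighted packing and covering.

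We use the setting and notation of Aharoni, Erdős and Linial [AEL]. Let $A$ be an $n\times m$ 0–1 matrix with no zero column, and put

$$\begin{array}{ll} z=\max x\cdot 1\qquad & Z=\min y\cdot 1\\ Ax\le 1 & yA\ge 1\\ \textit{integer } x\ge0 & \textit{integer } y\ge0.\end{array}$$

The two rational relaxations have a common value $q$, and $z\le q\le Z$. We regard the rows as the vertices of a hypergraph and the columns as its edges. Then $z$ is its matching number and $Z$ its covering number.

A *cycle of length* $k\ge3$ in $A$ is a $k\times k$ submatrix which, up to the order of its rows and columns, is the incidence matrix of the graph $C_k$. The *odd girth* of $A$ is the least length of an odd cycle. If there is none, $A$ is called *balanced*.

**Theorem 1 [BL]**: If $A$ is balanced, then $Z=z$.

In [AEL] the three optima are compared in terms of $n$ and $m$. The explicit extremal examples there are projective planes and matrices consisting of all rows of weight two, and both are full of cycles of length three. We take the odd girth as the parameter instead, and ask:

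1) Given $z$ and a lower bound on the odd girth, how large can $Z$ be?

2) How large must the odd girth be to force $Z\le(1+\delta)z$?

For matrices with no cycle of length three, Gyárfás and Lehel [GL] bounded $Z$ by a function of $z$, and the theorem of Ding, Seymour and Winkler [DSW] gives $Z=O(z^5)$. We know of no earlier bound for general matrices which improves as the odd girth grows.

More is known when every row has at most two 1's, so that $z$ is the independence number of a graph. In that case odd girth at least $g$ gives $Z=O(z^{1+2/(g-3)})$ [De, Sh], and graphs of very large odd girth are nearly bipartite [GKL]; see also [HR]. These results rest on the fact that small balls in such a graph are bipartite. For hypergraphs, small balls need not be any simpler than the whole. A column of 1's lies on no cycle, so the edges meeting a single edge may form an arbitrary hypergraph of the given odd girth.

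Our answers are the next two theorems. Throughout, $\log$ is to base 2, and $c,C$ denote positive absolute constants.

**Theorem 2**: Let $g\ge7$ be odd. If the odd girth of $A$ is at least $g$, then

$$Z\le C\,z^{1+\frac{2}{g-5}}(\log 2z)^{21}.$$

The excess in the exponent is best possible up to a constant factor: for each fixed $g$ there are such matrices with $z\to\infty$ and $Z\ge z^{1+\frac1{g-3}-o(1)}$.

**Theorem 3**: Let $0<\delta\le1$. If the odd girth of $A$ is at least $C(\delta^{-1}\log 2z)^3$, then

$$Z\le(1+\delta)z.$$

Under this hypothesis, a matching and a cover whose sizes differ by a factor of at most $1+\delta$ can be found in randomized polynomial time. The hypothesis is best possible up to the power 3: for each $\delta$ there are matrices with arbitrarily large $z$, odd girth at least $c\,\delta^{-1}\log 2z$, and $Z>(1+\delta)z$.

Taking $\delta<1/z$ in Theorem 3 recovers Theorem 1. The new content of both theorems is the upper bound. The examples come from the classical construction of Erdős [E].

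## Two lemmas

From now on $A$ has no cycle of length three. For a family $F$ of edges, $z(F)$ is its matching number. For a fractional matching $x$ (that is, $x\ge0$ and $Ax\le1$), the *weight* of $F$ is $x(F)=\sum_{u\in F}x_u$. When we work inside $F$, we write $N(u)$ for the members of $F$ which meet $u$, including $u$ itself, and $N(I)=\bigcup_{u\in I}N(u)$.

We shall use the following observation repeatedly.

$(*)$ *If three edges meet pairwise, one of them contains the intersection of the other two. In particular they have a common vertex.*

Indeed, otherwise each two of them share a vertex outside the third, which gives a cycle of length three.

**Lemma 1**: $x(F)\le3z(F)^2$ for every fractional matching $x$ and every family $F$.

**Proof**: As in [AEL], the theorem of Motzkin and Straus [MS] shows that every nonempty family $Y$ satisfies

$$\sum_{u,v\in Y,\ u\cap v\ne\emptyset}x_ux_v\ge \frac{x(Y)^2}{z(Y)},$$

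the sum being over ordered pairs. Assume $W=x(F)>0$. Let $P_2$ be this sum for $Y=F$. Let $P_3$ be the sum of $x_ux_vx_w$ over ordered triples of pairwise meeting members of $F$, with repetitions allowed.

The edges containing a given nonempty set have weight at most 1, so $(*)$ gives $P_3\le3P_2$. On the other hand, the displayed inequality for $Y=N(u)$ and the Cauchy–Schwarz inequality give

$$P_3\ge\frac1{z(F)}\sum_{u\in F}x_u\,x(N(u))^2\ge\frac{P_2^2}{Wz(F)}.$$

Hence $W^2/z(F)\le P_2\le3Wz(F)$. ∎

We write $L=\log 2z$. By Lemma 1, $\log 2q\le3L$.

We also need the following sampling theorem ([LLS]; see [HS] for this form). There is a constant $C_0\ge1$ with this property. Consider a finite set system of VC-dimension at most 2, a probability distribution $\mu$ on its points, and numbers $0<p,\eta\le\frac12$. Draw $t\ge C_0\eta^{-2}p^{-1}\log(1/p)$ points independently from $\mu$. Then, with probability at least $0.9$, for every set $S$ of the system the fraction of the draws lying in $S$ differs from $\mu(S)$ by at most $\eta\max(\mu(S),p)$.

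**Lemma 2**: Let $0<\eta\le\frac12$ and let $t\ge2C_0\eta^{-2}q\log 2q$ be an integer. Allowing repetitions, there are

(i) $t$ vertices such that every edge contains at least $(1-\eta)t/q$ of them;

(ii) $t$ edges such that every vertex lies in at most $(1+\eta)t/q$ of them.

In particular $Z=O(qL)$.

**Proof**: Three shattered points would give a cycle of length three, so the hypergraph and its dual both have VC-dimension at most 2. Apply the sampling theorem with $p=1/(2q)$. For (i) let $\mu$ be an optimal fractional cover divided by $q$, and for (ii) an optimal fractional matching divided by $q$. ∎

## Proof of Theorem 2

Write $g=2r+3$, so that $r\ge2$. Fix an optimal fractional matching $x$ and put $Q=176L$. Call a family $Y$ *heavy* if $x(Y)>Qz(Y)$.

We build a large matching greedily, from matchings $I$ for which $x(N(I))/|I|$ is small. To find these we grow layers around an edge. Steps a and b show that a layer consists of a part with no heavy subfamily and of pieces which each lie in the neighbourhood of one edge. Step c shows that few neighbourhoods contain a heavy family of large weight. After these are discarded, Steps d and e handle the pieces by an induction of depth $O(\log\log q)$.

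**Step a: Edges meeting two members of a matching.** First, *if $p,p'$ are disjoint edges and every member of $Y$ meets both, then*

$$x(Y)\le z(Y).\tag{1}$$

Suppose that $u,u'\in Y$ meet. By $(*)$, $u\cap u'$ has a vertex in $p'$, so it is not contained in $p$. Applying $(*)$ to $u,u',p$, we see that one of the traces $u\cap p$, $u'\cap p$ contains the other. Hence members of $Y$ with different inclusion-minimal traces are disjoint, and there are at most $z(Y)$ minimal traces. One vertex from each minimal trace gives a cover of $Y$, which proves (1).

For a matching $I$, let $I(u)$ be the set of its members which meet $u$. *Suppose that $|I(u)|\ge2$ for all $u\in Y$, and that $I(u)$ and $I(u')$ are comparable by inclusion whenever $u,u'\in Y$ meet. Then*

$$x(Y)\le\tfrac14Q\,z(Y).\tag{2}$$

We may assume $Y\neq\emptyset$. Choose $i$ uniformly from $\{1,\dots,\lceil\log|I|\rceil\}$, a set of at most $L$ values. Form $J\subseteq I$ by keeping each member independently with probability $2^{-i}$. Let $Y'$ consist of those $u\in Y$ with $|J(u)|=2$.

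Two members of $Y'$ which meet have the same pair $J(u)$. Applying (1) to each pair and adding, we get $x(Y')\le z(Y')\le z(Y)$. If $|I(u)|=k$, then given $i=\lceil\log k\rceil$ the probability that $u\in Y'$ is at least

$$\binom k2\frac1{4k^2}\Big(1-\frac1k\Big)^{k-2}\ge\frac1{16e}>\frac1{44}.$$

So the expectation of $x(Y')$ is at least $x(Y)/(44L)$, and (2) follows.

**Step b: Layers.** We work inside a family $F$. A *tower* of height $j\ge1$ is a sequence of matchings $I_0=\{v\},I_1,\dots,I_j$ such that, for $i\ge1$, each member of $I_i$ meets some member of $I_{i-1}$ and no member of $I_0,\dots,I_{i-2}$. Its *next layer* is

$$X=N(I_j)\setminus N(I_0\cup\dots\cup I_{j-1}).$$

If $v\in I_1$, then $I_1=\{v\}$ and $X$ is empty. Otherwise the $I_i$ share no member. Partition $X$ into the *shared part* $X^+=\{u\in X:|I_j(u)|\ge2\}$ and the *private parts* $X^p=\{u\in X:I_j(u)=\{p\}\}$, for $p\in I_j$.

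*If $j\le r-1$, then members of different private parts are disjoint, and (2) holds for every $Y\subseteq X^+$.*

It suffices to show that $I_j(u)$ and $I_j(u')$ are comparable whenever $u,u'\in X$ meet. If they are not, take $p\in I_j(u)\setminus I_j(u')$ and $p'\in I_j(u')\setminus I_j(u)$. In the intersection graph of $I_0\cup\dots\cup I_{j-1}\cup\{p,p'\}$, adjacency occurs only between consecutive levels. So a shortest path from $p$ to $p'$ there has even length, at most $2j$. Its interior members meet neither $u$ nor $u'$.

Adding $u$ and $u'$ therefore gives an induced odd cycle in the intersection graph, of length between 5 and $2j+3<g$. Choose a common vertex for each two consecutive edges on it. Since the cycle is induced and is not a triangle, this vertex lies in none of its other edges. We obtain an odd cycle of $A$ shorter than $g$, a contradiction.

**Step c: Hubs are rare.** Let $x(F)=W$ and $s>0$. Call $p\in F$ a *hub* if $N(p)$ contains a heavy family $Y_p$ of weight at least $s$. Fix one such $Y_p$ for each hub. We show that the family $H$ of hubs satisfies

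$$x(H)\le96\,(W/s)^3.\tag{3}$$

Call $u\in Y_p$ *typical* for $p$ if $x(Y_p\cap N(u))\le\frac12x(Y_p)$. If three members of $Y_p$ were pairwise disjoint and not typical, then inclusion–exclusion and (1) would give

$$x(Y_p)>\tfrac32x(Y_p)-3z(Y_p),$$

which is impossible because $Y_p$ is heavy. By Lemma 1, the members which are not typical therefore have weight at most 12. Since $x(Y_p)>Q>24$, the typical members have weight at least $\frac12x(Y_p)\ge s/2$.

Now fix $u\in F$. Let $H_u$ be the family of hubs for which $u$ is typical, and let $I\subseteq H_u$ be a matching. Then $\{u\},I$ is a tower of height $1\le r-1$. Let $X$ be its next layer. For $p\in I$, the family $Y_p\setminus N(u)$ lies in $X^+\cup X^p$ and has weight at least $\frac12x(Y_p)$. By Step b,

$$x(Y_p\cap X^+)\le\tfrac14Qz(Y_p)<\tfrac14x(Y_p).$$

Hence $x(X^p)\ge s/4$. The private parts share no member, so $|I|\le4W/s$. Lemma 1 now gives $x(H_u)\le48(W/s)^2$. Counting the pairs $(p,u)$ with $u$ typical for $p$, with weights $x_px_u$, we obtain

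$$\frac s2\,x(H)\le\sum_{u\in F}x_u\,x(H_u)\le\frac{48W^3}{s^2},$$

which is (3).

**Step d: A matching with a light neighbourhood.** Let $F$ be nonempty, and let $W\ge\max(1,x(F))$. Among all $v\in F$ and nonempty $Y\subseteq N(v)$, choose a pair which maximizes $\beta=x(Y)/z(Y)$. Put $d=\max(1,x(Y))$. *Then there is a nonempty matching $I\subseteq F$ with*

$$x(N(I))\le(Q+4\beta)(W/d)^{1/r}\,|I|.\tag{4}$$

If $x(N(v))\le1$, take $I=\{v\}$. Otherwise put $I_0=\{v\}$ and $X_1=N(v)$, so that $x(X_1)\ge d$. For $j\ge1$, let $I_j$ be a largest matching in $X_j$, and let $X_{j+1}$ be the next layer of the tower $I_0,\dots,I_j$. For $1\le j\le r$ we have

$$x(X_j)\le(\tfrac14Q+\beta)|I_j|.$$

For $j=1$ this follows from the choice of $\beta$. For $j\ge2$ apply Step b to $I_0,\dots,I_{j-1}$. The shared part of $X_j$ has weight at most $\frac14Q|I_j|$. Each private part lies in one neighbourhood, so its weight is at most $\beta$ times its matching number. These matching numbers sum to at most $|I_j|$.

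Put $\rho=(W/d)^{1/r}\ge1$, and take the least $j\geq 1$ with $x(X_{j+1})\le2\rho\,x(X_j)$. Then $j\le r$, since otherwise $x(X_{r+1})>(2\rho)^rd>W$. The weights of $X_1,\dots,X_j$ at least double at each step. Thus $I_j\ne\emptyset$ and

$$x(N(I_j))\le\sum_{i=1}^{j+1}x(X_i)\le(2+2\rho)\,x(X_j)\le4\rho\,x(X_j).$$

So $I=I_j$ satisfies (4).

**Step e: The induction.** Put $\Phi(w)=6^{12}Q(\log w)^9w^{1/r}$. We prove by induction on $|F|$ that every family $F$ of weight $W\ge2$ satisfies

$$W\le\Phi(W)\,z(F).\tag{5}$$

This is clear if $W\le6^{12}$. Otherwise let $s=6W^{2/3}$, so that $s\le W^{3/4}$, and delete the hubs of $F$. By (3), the remaining family $F_0$ has weight at least $W/2$.

Apply Step d inside any nonempty subfamily of $F_0$, with the present value of $W$. We claim that the coefficient of $|I|$ in (4) is at most $\Phi(W)/2$. If $\beta\le Q$, it is at most $5QW^{1/r}$, and the claim holds. If $\beta>Q$, then $Y$ is heavy, so $d=x(Y)>2$. Since $v$ is not a hub of $F$, we have $d<s\le W^{3/4}$. In particular $Y$ is a proper subfamily of $F$, and $\beta\le\Phi(d)$ by induction. The coefficient is then at most

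$$5\Phi(d)(W/d)^{1/r}=5\Big(\frac{\log d}{\log W}\Big)^9\Phi(W)\le5\Big(\frac34\Big)^9\Phi(W)<\frac12\Phi(W).$$

Starting from $F_0$, repeatedly choose such an $I$ and delete $N(I)$, until nothing is left. The union of the chosen matchings is a matching with at least $2x(F_0)/\Phi(W)\ge W/\Phi(W)$ members. This proves (5).

Applied to the whole hypergraph, (5) gives $q^{1-1/r}=O(L^{10}z)$, which is also trivially true if $q<2$. Since $r/(r-1)\le2$, we get $q=O(L^{20}z^{1+1/(r-1)})$ with an absolute constant. The upper bound now follows from $Z=O(qL)$ and $1/(r-1)=2/(g-5)$.

**The examples.** Given a graph $G$, form a matrix with a column for each vertex of $G$, a row for each edge of $G$, and a further row with a single 1 for each column. Its odd girth is that of $G$, and $z=\alpha(G)$. The constant vector $\frac12$ shows that $Z\ge q\ge|V(G)|/2$.

Let $d\ge3$ be an integer and put $h=2d^{g-2}$. Following [E], take a random graph on $2h$ vertices with edge probability $d/(2h)$.

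- The expected number of cycles of length at most $g-2$ is at most $\sum_{i=3}^{g-2}d^i/6\le h/8$. So there are more than $h$ of them with probability at most $1/8$.
- There are more than $4dh$ edges with probability at most $1/4$.
- For $a=\lceil8h\ln d/d\rceil$, the expected number of independent $a$-sets is at most
$$\Big(\frac{2eh}a\exp\Big(-\frac{d(a-1)}{4h}\Big)\Big)^a\le\Big(\frac{e^{3/2}}{4d\ln d}\Big)^a<\frac12.$$

Choose a graph avoiding all three bad events. Delete $h$ vertices, including one from every cycle of length at most $g-2$. The resulting graph $G_{d,g}$ has $h$ vertices, at most $4dh$ edges, odd girth at least $g$, and $\alpha\le8h\ln d/d$. Its matrix has $Z\ge q\ge d^{g-2}$ and $z\le16d^{g-3}\ln d$. As $d\to\infty$ we have $z\to\infty$ by Lemma 1, and the stated lower bound follows. ∎

## Proof of Theorem 3

Berge showed that the vertices of a balanced hypergraph can be 2-coloured so that no edge of size at least two is monochromatic. He obtained colourings with more colours by recolouring two classes at a time (see [B]). We follow this plan with two changes. Our 2-colouring has a small exceptional set, and we recolour many random pairs at once so that the exceptional sets have little time to accumulate.

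The 2-colouring combines the propagation of forced colours, as in [CE], with the ball growing used for graphs in [GKL, HR].

**Lemma 3**: Let a hypergraph on $U$ have odd girth at least $g$, where $g\geq 5$ is odd. Let $\lambda>1$ satisfy $\lambda^{(g-1)/2}\ge|U|$. Then there is a partition $U=U_1\cup U_2\cup D$ with

$$|D|\le(\lambda-1)(|U_1|+|U_2|),$$

such that every edge of size at least two either meets $D$ or meets both $U_1$ and $U_2$.

**Proof**: We use induction on $|U|$, the empty case being trivial. Let $\Gamma$ be the graph formed by the edges of size exactly two. Every cycle of $\Gamma$ is a cycle of the hypergraph. Let $B_i$ be the ball of radius $i$ in $\Gamma$ around a fixed vertex. By the assumption on $\lambda$, some $0\le i\le(g-3)/2$ satisfies $|B_{i+1}|\le\lambda|B_i|$.

Colour $B_i$ by the parity of the distance from the centre, and put $B_{i+1}\setminus B_i$ into $D$. The colouring is proper on $\Gamma[B_i]$, because $2i+1<g$. Let $S$ be an edge of size at least two which avoids $B_{i+1}\setminus B_i$.

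Suppose that $|S\cap B_i|\ge2$. Take a shortest path in $\Gamma[B_i]$ joining two distinct vertices of $S$. Its length is at most $2i$, and its interior avoids $S$. If its length were even, it would form with $S$ an odd cycle shorter than $g$. So its length is odd, and $S$ receives both colours.

Suppose that $|S\cap B_i|\le1$. Then $S$ has at least two vertices outside $B_{i+1}$. Otherwise $S$ would be an edge of $\Gamma$ with one end in $B_i$ and the other outside $B_{i+1}$, which is impossible.

It remains to apply the induction hypothesis to the traces of the edges on $U\setminus B_{i+1}$. ∎

We now construct the cover and the matching. We may assume that $\delta\ge1/(2q)$. Indeed, the conclusion for $\delta=1/(2q)$ gives a cover and a matching whose sizes differ by at most $\frac12$, and hence are equal.

Let $\eta=\delta/16$, and let $K$ be the least even integer with $K\ge4C_0\eta^{-2}\log 2q$. Put

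$$M=4Kq,\qquad T=\lceil K\ln(10KM^2)\rceil,\qquad\lambda=e^{\eta/T}.$$

Then $K=O(L/\delta^2)$ and $\ln M=O(L)$, so $T\ln M/\eta=O(L^3/\delta^3)$. If $C$ is large enough, the odd girth of $A$ is therefore at least some odd $g\ge 5$ with $\lambda^{(g-1)/2}\ge M$.

**Step a: Items and constraints.** We run one process twice.

In the *covering run* the items are the $\lceil Kq/(1-\eta)\rceil$ vertices given by Lemma 2(i). Each edge defines a *constraint*, namely the set of items lying in it. Every constraint has at least $K$ items, and there are at most $(1+3\eta)Kq$ items in all.

In the *packing run* the items are the $\lfloor Kq/(1+\eta)\rfloor$ edges given by Lemma 2(ii). Each vertex defines a constraint, namely the set of items containing it. Every constraint has at most $K$ items, and there are at least $(1-2\eta)Kq$ items in all.

Both sample sizes exceed $Kq/2$, so Lemma 2 applies. Repeated vertices or edges count as different items. The constraints have VC-dimension at most 2, so by Sauer's lemma [Sa] at most $M^2$ of them are distinct. We keep one copy of each.

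The matrix of items and constraints arises from $A$ or $A^T$ by deleting and repeating rows and columns. A cycle has distinct rows and distinct columns, so the odd girth is still at least $g$. This remains true when items are deleted or duplicated later.

**Step b: The process.** Divide the items arbitrarily into $K$ classes, and perform $T$ rounds. In a round, pair off the classes uniformly at random. For each pair, apply Lemma 3 to the traces of the constraints on the union $U$ of the two classes. Replace the two classes

- by $U_1\cup D$ and $U_2\cup D$ in the covering run, duplicating the items of $D$;
- by $U_1$ and $U_2$ in the packing run, discarding the items of $D$.

A duplicate belongs to the same constraints as its original. A round changes the number of items by a factor of at most $\lambda$, so all the rounds together change it by a factor of at most $e^\eta$. In particular there are never more than $M$ items, and Lemma 3 always applies.

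**Step c: Convergence.** Define the *defect* of a constraint $S$ by

$$f(S)=\min(|S|,K)-(\text{the number of classes meeting }S).$$

In the covering run this is the number of classes missing $S$. In the packing run it is the sum of $(|S\cap V|-1)_+$ over the classes $V$, where $a_+=\max(a,0)$.

Suppose that a pair of classes contains $k$ items of $S$. In the covering run, the pair contributes at least $(2-k)_+$ to $f(S)$ before the round and at most $(2-k)_+$ after it. In the packing run, it contributes at least $(k-2)_+$ before and at most $(k-2)_+$ after. For the last bound with $k\ge 2$, note that either an item of $S$ is discarded or both new classes meet $S$.

Thus in either run the contribution of a pair never increases. Moreover, it strictly decreases if $k\ge2$ and all $k$ items were in the same class.

If $f(S)>0$, then in either run some class contains at least two items of $S$, and at least $f(S)$ classes miss $S$. That class is paired with a class missing $S$ with probability at least $f(S)/(K-1)$. So, given the current state, the expected defect after the round is at most $(1-1/K)f(S)$. After $T$ rounds the expected sum of all defects is at most

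$$KM^2(1-1/K)^T\le0.1.$$

With probability at least $0.9$, then, all defects vanish.

When they do, every class of the covering run is a cover, and the smallest has size at most $(1+3\eta)e^\eta q\le e^{4\eta}q$. Every class of the packing run is a matching, and the largest has size at least $(1-2\eta)e^{-\eta}q\ge e^{-4\eta}q$. The ratio of these sizes is at most $e^{\delta/2}\le1+\delta$, which proves the inequality.

The proof is also an algorithm. We solve the two linear programs and draw the samples. The numbers $K,M,T$ are polynomial in $q\le m$, and Lemma 3 needs only breadth-first search. Each run succeeds with probability at least $0.8$, sampling included, and success can be checked.

**The examples.** Take $G=G_{1000,g}$ from the proof of Theorem 2, with $g$ large. It has $h$ vertices, $k\le4000h$ edges, $\alpha(G)\le h/5$, and odd girth at least $g\ge\frac1{10}\log h$. Let $s=\lfloor1/(80000\delta)\rfloor$, and subdivide every edge by $2s$ new vertices.

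An independent set in the new graph has at most $s$ new vertices on each subdivided edge, and at most $s-1$ if it contains both ends. Deleting one end of each edge of the latter kind leaves an independent set of $G$ among the old vertices. So the matrix of the new graph satisfies

$$z\le\frac h5+sk\le\frac h{4\delta},\qquad Z\ge\frac h2+sk.$$

Hence $Z-z\ge3h/10>\delta z$. The odd girth is at least $(2s+1)g$, which is at least $c\,\delta^{-1}\log 2z$ once $h\ge1/\delta$. Finally, $z\to\infty$ as $g\to\infty$, by Lemma 1. ∎

## Further directions for research

1) Is $Z\le z^{1+C/g}$ for all matrices of odd girth at least $g\ge5$? This would remove the logarithmic factor from Theorem 2 and replace the power 3 in Theorem 3 by 1. The examples show that only the constant $C$ could then be improved.

2) Can the exponent $1+2/(g-5)$ be lowered to the exponent $1+2/(g-3)$ known for graphs? More generally, are graphs the worst case for each fixed $g$?

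3) Our proof of Theorem 2 does not give a polynomial time algorithm, since it requires finding the hubs. Can a matching and a cover satisfying its inequality be found efficiently?

4) Balanced matrices satisfy min–max theorems with general weights as well. What are the approximate versions of these theorems when only short odd cycles are excluded?
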